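\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\kc}{\kappa_{\mathrm{code}}}

\begin{document}

\title{Sequence Reconstruction for the Binary Substitution Channel: How Many Reads Have to Be Kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{sequence reconstruction problem} for the binary substitution channel, a word from a code of length $n$ and minimum distance $d$ is read repeatedly, each time with at most $t\ge\lceil d/2\rceil$ errors. Levenshtein found the threshold $N$ for which any $N+1$ distinct reads identify the codeword. We ask how many of these reads have to be kept in order to still exclude every word at distance at least $d$ from the codeword. We determine this number exactly whenever $n\ge d+C(t-\lceil d/2\rceil+1)$, where $C$ is a sufficiently large absolute constant. In this range it is at most $\lceil d/2\rceil+2$, with equality for large $n$, and it is also at most $\log_2\frac{n}{t-\lceil d/2\rceil+1}+O(1)$. If only the other words of a given code have to be excluded, then three reads suffice for fixed $t$ and large $n$, whereas some codes need $\lceil d/2\rceil+2$ reads when $d$ is fixed, $n$ is large, and $t$ is a sufficiently small constant fraction of $n$.
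\end{abstract}

\section{Introduction}

Let $\x$ be a word of a binary code of length $n$ and minimum distance $d$, and suppose that we receive distinct copies of $\x$, called reads, each with at most $t$ substitutions. Levenshtein~\cite{Lev} computed the largest number $N=N(n,t,d)$ of reads that two codewords can have in common. Any $N+1$ reads therefore determine $\x$. This threshold has order $n^{t-\lceil d/2\rceil}$ for fixed $t$, and it is exponential when $t$ is proportional to $n$.

Wang, Yaakobi, and Zhang~\cite{WYZ} recently showed that a few reads determine $\x$ if the sum of their pairwise distances is large. They call such reads a triggering set, and they study how to search for one inside a larger collection. This suggests a question about Levenshtein's theorem itself. Must every collection of $N+1$ reads contain a handful that already determine $\x$? Triggering sets do not settle this, since for $d\ge3$ a collection far above the threshold may contain none (Example~\ref{ex:trigger}).

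We show that the answer is yes, as long as $t-\lceil d/2\rceil+1$ is at most a small constant fraction of $n-d$. Put $e=\lceil d/2\rceil$. Let $\kappa(n,t,d)$ be the number of reads that must be kept out of $N+1$, in the worst case, to exclude all words at distance at least $d$ from $\x$. Our results are the following.
\begin{itemize}
\item We give an exact formula for $\kappa(n,t,d)$ when $n\ge d+C(t-e+1)$, for an absolute constant $C$ that we do not compute (Theorem~\ref{thm:exact}). Both $t$ and $d$ may grow linearly with $n$.
\item In this range $\kappa\le e+2$, with equality when $n/(t-e+1)$ is large in terms of $d$. Also $\kappa\le\log_2\frac{n}{t-e+1}+O(1)$ (Theorem~\ref{thm:size}). Thus, when $t-e$ is a small constant fraction of $n$, a constant number of the exponentially many reads suffices, however large $d$ is. Once $\x$ has been decoded, these reads can be found in time polynomial in the input size.
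\item Suppose that only the other words of one given code have to be excluded. For fixed $t$ and large $n$, the worst-case answer is three for every $d$. For fixed $d$, $t=\lfloor pn\rfloor$ with $p$ small, and large $n$, it is $e+2$ again (Theorem~\ref{thm:code}).
\end{itemize}

Several earlier works are related. Alon, Jin, and Sudakov~\cite[Theorem 1.2]{AJS} proved that any intersection of Hamming balls of radius $t$ equals the intersection of at most $2^{t+1}$ of them. This gives $\kappa\le2^{t+1}$, the best general bound known to us. Two distant reads confine the codeword to a short list~\cite{YB,JLL}, a fact that we use in Section~\ref{sec:code}. The Reed--Solomon decoder of~\cite{SCKY} builds such a list and then checks it against all the reads.

The closest combinatorial work is that of Frankl and Kupavskii~\cite{FK} on uniform families in which any $k$ sets have a small union. Through Lemma~\ref{lem:union} below, their Theorem 8 yields the analogue of $\kappa\le e+2$ for reads with exactly $t$ errors, provided that $n\ge 2e+1+f(e)(t-e)$ with $f(e)=\exp(\Theta(e\log e))$. Our extremal sets of reads are non-uniform versions of their families, and Lemma~\ref{lem:cover} starts from the idea of their Proposition 6. To obtain the exact value with an absolute constant in place of $f(e)$, we combine two union conditions and compare many competing families. The shifting and lattice-path methods behind this are due to Frankl~\cite{F87}. For $d\le2$ the upper bound reduces to a case of the Erd\H{o}s Matching Conjecture (Remark~\ref{rem:emc}), on which see~\cite{F13} and the recent preprint~\cite{EMC}.

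Section~\ref{sec:pre} states the problem and translates it into the language of set families. Section~\ref{sec:main} determines $\kappa(n,t,d)$, and Section~\ref{sec:alg} explains how to select the reads. Section~\ref{sec:code} treats a given code, and Section~\ref{sec:concl} lists open problems. The probabilistic estimates are proved in the appendix.

\section{Preliminaries and Basic Results}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $d_H$ for the Hamming distance, and $B_t(\x)$ for the ball of radius $t$ around $\x\in\{0,1\}^n$. For a set $A$ of integers, $A(L,L']$ is the number of its elements in the interval $(L,L']$. A binomial coefficient with lower index out of range is zero, and $c_L=\binom{L}{\lfloor L/2\rfloor}$. Throughout,
\[
e=\lceil d/2\rceil,\qquad u=t-e\ge0,\qquad r=n+1-2e>u,\qquad \lambda=\frac{u+1}{r-u}=\frac{t-e+1}{n+1-t-e}.
\]
Let $N=|B_t(\x)\cap B_t(\y)|$, where $d_H(\x,\y)=d$.

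\begin{definition}
A \emph{rival} of $Z\subseteq B_t(\x)$ is a word $\y$ with $d_H(\x,\y)\ge d$ and $Z\subseteq B_t(\y)$. The set $Z$ is \emph{decisive} if it has no rival.
\end{definition}

Equivalently, $Z$ determines $\x$ in every code of minimum distance at least $d$ that contains $\x$. Sets of more than $N$ reads are decisive~\cite{Lev}, and so are the triggering sets of~\cite{WYZ}.

\begin{problem}
Find $\kappa(n,t,d)$, the least $k$ such that every $Z\subseteq B_t(\x)$ with $|Z|>N$ has a decisive subset of size at most $k$.
\end{problem}

From now on $\x=0^n$, and words are identified with their supports.

\begin{example}\label{ex:trigger}
The test of~\cite[Theorem 3]{WYZ} requires the pairwise distances of $m$ reads to sum to more than $m(m-1)u+2e\lfloor m^2/4\rfloor$. Let $Z$ consist of all $t$-sets containing $[\lceil e/2\rceil]$. Any $m$ of them, even with repetitions, have distance sum at most $m(m-1)(t-e/2)$, so they fail the test. Yet $|Z|/N\to\infty$ as $n\to\infty$ for fixed $t$ and $d\ge3$.
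\end{example}

It is convenient to add a parity coordinate. For a read $S\subseteq[n]$, let $\bar S$ be the one of $S$ and $S\cup\{n+1\}$ whose size has the parity of $t$. If $Y\subseteq[n+1]$ and $t'\equiv t+|Y|\pmod 2$, then
\begin{equation}\label{eq:parity}
|S\triangle(Y\cap[n])|\le t'\iff|\bar S\triangle Y|\le t',
\end{equation}
because the second distance has the parity of $t'$ and exceeds the first by $0$ or $1$. The reads thus correspond bijectively to the members of
\[
\Omega=\{A\subseteq[n+1]:\ |A|\le t,\ |A|\equiv t \pmod 2\}.
\]
Rivals and codewords are extended to sets of even size. By \eqref{eq:parity}, an extended rival is within distance $t$ of the extended reads, and its size is at least $2e$. Also by \eqref{eq:parity}, exactly $N$ members of $\Omega$ are within distance $t$ of any given $2e$-set. A read of weight less than $d-t$ is decisive by itself, and the other reads correspond to $\Omega'=\{A\in\Omega:|A\cap[n]|\ge d-t\}$. For $A\in\Omega$ and $0\le L\le n+1$, put
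\[
\sigma(A)=\frac{t-|A|}{2},\qquad g_A(L)=\sigma(A)+|A\cap[L]|-e.
\]

\begin{lemma}\label{lem:union}
If $m\ge2$ and the reads $A_1,\dots,A_m\in\Omega$, not necessarily distinct, have a rival, then
\begin{equation}\label{eq:union}
|A_1\cup\dots\cup A_m|\le 2e+\sum_{i=1}^m\bigl(u-\sigma(A_i)\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let the extended rival $Y$ have size $2f\ge2e$. Then
\begin{equation}\label{eq:outside}
|A_i\setminus Y|=\tfrac12\bigl(|A_i\triangle Y|+|A_i|-|Y|\bigr)\le t-\sigma(A_i)-f .
\end{equation}
Hence the union has size at most $2f+\sum_i(t-\sigma(A_i)-f)$, which is non-increasing in $f$.
\end{IEEEproof}

A family $\F\subseteq\Omega$ has \emph{property $U_m$} if every $m$-tuple of its members satisfies \eqref{eq:union}.

\begin{remark}\label{rem:emc}
For $d\le2$, property $U_3$ says that $\F$ has no three pairwise disjoint $t$-sets; compare the characterization of three reconstructing reads in~\cite[Section V]{WYZ}. By Frankl's theorem~\cite{F13}, such a family has at most $\binom{n+1}{t}-\binom{n-1}{t}$ members of size $t$ when $n+1\ge5t-2$. Hence $\kappa\le3$ for $d\le 2$ and $n\ge5t-3$.
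\end{remark}

For $y<z$, the \emph{$(y,z)$-shift} of $\F$ replaces each member $A$ with $z\in A$, $y\notin A$ by $A-z+y$, unless that set is already in $\F$. A family is \emph{shifted} if no shift changes it. Shifts preserve $|\F|$ and containment in $\Omega'$. Repeated shifts lead to a shifted family, since each change lowers the total sum of the elements. The next two lemmas adapt standard arguments~\cite{F87}.

\begin{lemma}\label{lem:shift}
Shifts preserve property $U_m$.
\end{lemma}
\begin{IEEEproof}
Take $m$ members of the new family and their preimages, which have the same sizes. The two unions agree outside $\{y,z\}$. The union of the images can be larger only if it contains both $y$ and $z$ while the preimages cover only $z$. In that case one preimage was moved, and another preimage $A\ni z$ stayed because $A-z+y\in\F$. Using $A-z+y$ in its place gives a tuple in $\F$ with the same sizes and the same union as the images.
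\end{IEEEproof}

\begin{lemma}\label{lem:prefix}
Let $\F$ be shifted with property $U_m$. Then all $A_1,\dots,A_m\in\F$ satisfy
\begin{equation}\label{eq:prefix}
G(L):=\sum_{i=1}^m g_{A_i}(L)-(L-2e)\ge0\quad\text{for some }0\le L\le n+1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\deg(L)$ be the number of indices $i$ with $L\in A_i$, so that $G(L)-G(L-1)=\deg(L)-1$. Suppose there are $y<z$ with $\deg(y)=0$ and $\deg(z)\ge2$. Take such a pair with $z-y$ minimal, so that all positions between them have degree one, and replace $z$ by $y$ in one of the sets. The tuple stays in $\F$. The function $G$ changes only on $[y,z-1]$, where it rises to $G(y-1)$, so its maximum is unchanged.

Repeat this until no such pair is left. Let $L$ be the last position of degree at least two, or $0$ if there is none. All of $[L]$ is covered, so the union has size $L+\sum_i(g_{A_i}(n+1)-g_{A_i}(L))$. As $g_A(n+1)=u-\sigma(A)$, inequality \eqref{eq:union} becomes $G(L)\ge0$.
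\end{IEEEproof}

\section{Analysis of the Value $\kappa(n,t,d)$}\label{sec:main}

For integers $k\ge2$ and $0\le a\le2e/k$, put $L_a=2e-ka$. Let $N_{k,a}$ be the number of reads of weight at least $d-t$ that are within distance $t-(k-2)a$ of $[L_a]$. Explicitly,
\[
N_{k,a}=\sum_{\substack{d-t\le i+j\le t\\ j-i\le t-2e+2a}}\binom{2e-ka}{i}\binom{n-2e+ka}{j}.
\]

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ such that, for all $d\ge1$, $t\ge e$, and $n\ge d+C(t-e+1)$,
\[
\kappa(n,t,d)=k^*:=\min\{k\ge2:\ N_{k,a}\le N\text{ for all integers }1\le a\le 2e/k\}.
\]
\end{theorem}

\begin{theorem}\label{thm:size}
Under the assumptions of Theorem~\ref{thm:exact}, and with absolute implied constants:
\begin{enumerate}
\item $\min\{e+2,\ \log_6\frac1{2\lambda}\}\le\kappa(n,t,d)\le\min\{e+2,\ \log_2\frac1\lambda+O(1)\}$;
\item $\kappa(n,t,d)=e+2$ if $\lambda\le4^{-e}$;
\item $\kappa(n,t,d)=\log_2\frac1\lambda+O(1)$ if $e\ge(\log_2\frac1\lambda)^2$.
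\end{enumerate}
\end{theorem}

The assumption on $n$ gives $\lambda\le1/(C-1)$. We therefore take $\lambda$ to be sufficiently small throughout this section. The notation $o(1)$ refers to $\lambda\to0$, uniformly in all other parameters.

\subsection{The lower bound and the size of $k^*$}

\begin{lemma}\label{lem:lower}
If $N_{k,a}>N$ for some $1\le a\le 2e/k$, then $\kappa(n,t,d)>k$.
\end{lemma}
\begin{IEEEproof}
We show that any $k$ of the reads counted by $N_{k,a}$ have a rival. For even $d$, let $A_1,\dots,A_k$ be these reads, on the ground set $[n]$. For odd $d$, let them be the extended reads, on the ground set $[n+1]$. In both cases $|A_i|\ge2e-t$ and $|A_i\triangle[L_a]|\le t-(k-2)a$.

Choose a $ka$-set $X$ outside $[L_a]$ that contains at least $\min\{a,|A_i\setminus[L_a]|\}$ elements of each $A_i$, and put $Y=[L_a]\cup X$. If $|A_i\setminus[L_a]|\ge a$, then
\[
|A_i\triangle Y|\le t-(k-2)a+ka-2a=t .
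\]
Otherwise $A_i\subseteq Y$ and $|A_i\triangle Y|=2e-|A_i|\le t$. Since $|Y\cap[n]|\ge d$, the word $Y\cap[n]$ is a rival.
\end{IEEEproof}

For a given $k$, define
\[
\cL_a=\{A\in\Omega: g_A(L_a)\ge-a\}.
\]
We have $|A\triangle[L]|=t+L-2e-2g_A(L)$. Hence \eqref{eq:parity} gives $|\cL_a\cap\Omega'|=N_{k,a}$, and $|\cL_0|=N$. We call $A\cap[L_a]$ the \emph{head} of $A$ and the rest its \emph{tail}. The number of sets $A\in\Omega$ with $\sigma(A)=\sigma$ and $g_A(L_a)=-a+h$ is
\[
T_a(\sigma,h)=\binom{L_a}{e-a-\sigma+h}\binom{r+ka}{u+a-\sigma-h},
\]
and $|\cL_a|=\sum_{\sigma,h\ge0}T_a(\sigma,h)$. Let $\cM_a\subseteq\cL_a$ be the layer with $\sigma=h=0$, and put $W=|\cM_0|=c_{2e}\binom ru$.

By log-concavity, $\binom{r}{u+i}\le\lambda^{-i}\binom ru$ for every integer $i$. Vandermonde's identity then gives
\begin{equation}\label{eq:T}
\binom{r+s}{u+i}\le(1+\lambda)^s\lambda^{-i}\binom ru,\qquad
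T_a(\sigma,h)\le\frac{c_{L_a}}{c_{2e}}(1+\lambda)^{ka}\lambda^{\sigma+h-a}\,W .
\end{equation}
In particular, $W\le N\le(1-\lambda)^{-2}W<2W$. Since $c_{2e}\ge c_{2e-s}c_s$ and $c_s\ge2^s/(s+1)$, we also have
\begin{equation}\label{eq:c}
c_{2e-s}\le(s+1)2^{-s}c_{2e}.
\end{equation}
For $s\le3e/2$, Stirling's formula allows the factor $s+1$ to be replaced by $O(1)$.

\begin{lemma}\label{lem:size}
The three statements of Theorem~\ref{thm:size} hold for $k^*$. In particular, $k^*\ge3$.
\end{lemma}
\begin{IEEEproof}
For $k=e+2$ only $a=1$ can occur, and $N_{k,1}$ is at most the size of a ball of radius $u$. The intersection that defines $N$ contains such a ball, so $k^*\le e+2$.

Now let $k=\lceil\log_2\frac1\lambda\rceil+C_0$, where $C_0\ge8$ is a large constant. Then $(1+\lambda)^k\le2$. If $1\le a\le3e/(2k)$, then \eqref{eq:T} gives $|\cL_a|\le O(1)\,2^{(1-C_0)a}W\le W$. If $ka>3e/2$, then $L_a<e/2$ and $a\le e/4$, so every nonzero term $T_a(\sigma,h)$ has $\sigma>e/2-a\ge a$. In this case \eqref{eq:T} and \eqref{eq:c} give $|\cL_a|\le2(ka+1)2^{(1-k)a}W\le W$. Thus $k^*\le k$.

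For the lower bounds, suppose that $k=k^*\le e+1$, and put
\[
\rho=\frac{1}{c_{2e}}\binom{2e-k}{e-1}=\frac12\prod_{i=1}^{k-1}\frac{e-i+1}{2e-i}\ge2^{-k}\prod_{i=0}^{k-2}\Bigl(1-\frac ie\Bigr).
\]
The term $(i,j)=(e-1,u+1)$ shows that $N_{k,1}\ge\rho W/\lambda$, and so $\rho<2\lambda$. The last product is at least $(k-1)!/(k-1)^{k-1}\ge3^{-k}$, so $\rho\ge6^{-k}$. This gives the first statement. The second follows from $\rho\ge1/c_{2e}\ge2\cdot4^{-e}$. Finally, if $k^2\le e$, then the product is at least $1/2$, so $k>\log_2\frac1\lambda-2$. This gives the third.
\end{IEEEproof}

\subsection{The upper bound}

In this subsection $k=k^*$, so that $2^k=O(1/\lambda)$. We derive a contradiction from the following assumption.
\begin{quote}
$(*)$ The family $\F\subseteq\Omega'$ has more than $N$ members, and \eqref{eq:prefix} holds for every tuple of $3$ or $k$ members of $\F$ that involves at most three distinct sets.
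\end{quote}
We first show that almost all of $\F$ lies in the union of the families $\cL_a$. We then show that $\F$ fills most of one of them. Finally, we show that going outside this family costs $\F$ at least as many sets as it gains.

\begin{lemma}\label{lem:cover}
Under $(*)$, all but $o(N)$ members of $\F$ lie in $\bigcup_{0\le a\le2e/k}\cL_a$.
\end{lemma}
\begin{IEEEproof}
Let $A\in\F$ lie in no $\cL_a$, and write $\sigma=\sigma(A)$ and $g_A(2e)=-j$, where $j\ge1$. Take heads and tails with respect to $L_0=2e$. The tail of $A$ has size $u-\sigma+j$.

For $m\in\{3,k\}$, applying \eqref{eq:prefix} to $m$ copies of $A$ gives an $L$ with $mg_A(L)\ge L-2e$. If $L\le2e$, then $g_A(2e-ma)\ge-a$ for $a=\lfloor(2e-L)/m\rfloor$. If $L>2e$, then $A(2e,2e+mb]\ge j+b$ for $b=g_A(L)\ge1$. Call $A$ \emph{$m$-early} if the first inequality holds for some $a\ge0$, and \emph{$m$-late} if the second holds for some $b\ge1$. Our set is not $k$-early. It is therefore $3$-late, or both $3$-early and $k$-late.

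Fix $\sigma$ and $j$. The number of tails of $m$-late sets is at most
\[
\sum_{b\ge1}\binom{mb}{j+b}\binom{r}{u-\sigma-b}\le\binom ru\lambda^\sigma\sum_{b\ge1}\binom{mb}{j+b}\lambda^b .
\]
A $3$-early set has $A(2e-3a,2e]\le a-j$ for some $a\ge j$. We have $\sum_{i\le a}\binom{3a}{i}\le(27/4)^a$. By \eqref{eq:c}, the number of heads of $3$-early sets is thus at most
\[
c_{2e}\sum_{a\ge j}(3a+1)(27/32)^a=O(0.9^j)\,c_{2e}.
\]
Summing over $\sigma$ and $j$ with the binomial theorem, we find that the number of sets $A$ is at most
\[
O(W)\sum_{b\ge1}\Bigl[(8\lambda)^b+\bigl(1.9^k\lambda/0.9\bigr)^b\Bigr].
\]
This is $o(N)$, because $2^k=O(1/\lambda)$.
\end{IEEEproof}

The next two lemmas concern the case $k\le e+1$. In this case Lemma~\ref{lem:size} shows that $k\to\infty$ as $\lambda\to0$, and that $u+1\le\lambda r\le r/k^2$. Call an index $a$ \emph{small} if $a\le r/k^2$, and put $\mu=4/k^2$. A small index satisfies
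\begin{equation}\label{eq:mu}
u+a+1\le\mu r/2,\qquad k\mu=o(1).
\end{equation}
Note that \eqref{eq:mu} implies $\binom{r+ka}{v-1}\le\mu\binom{r+ka}{v}$ for all $v\le u+a$.

\begin{lemma}\label{lem:layers}
Let $k\le e+1$. The families $\cL_a$ whose index is not small have total size $o(N)$. For small $a$,
\[
|\cM_a|\le(1+o(1))N,\qquad T_a(\sigma,h)\le2\mu^{\sigma+h}N\quad(\sigma,h\ge0).
\]
\end{lemma}
\begin{IEEEproof}
If $a>r/k^2$, then a member of $\cL_a$ has a tail of size at most $2a$ in an interval of length at most $(k^2+k)a$. There are at most $(2k^2)^{2a}$ such tails, and each allows at most $2a+1$ head sizes. By \eqref{eq:c},
\[
|\cL_a|\le(2a+1)(ka+1)(4k^42^{-k})^aN .
\]
These bounds sum to $o(N)$.

Let $a$ be small. At least a fraction $1-\mu$ of the members of $\cM_a$ avoid $n+1$, and these lie in $\Omega'$. Hence $(1-\mu)|\cM_a|\le N_{k,a}\le N$. For $a\ge1$, compare
\[
T_a(\sigma+1,0)=\binom{L_a}{e-a-\sigma-1}\binom{r+ka}{v},\qquad
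T_{a-1}(\sigma,0)=\binom{L_a+k}{e-a-\sigma+1}\binom{r+ka-k}{v},
\]
where $v=u+a-\sigma-1$. The second head count is at least $\binom k2$ times the first. The first tail count is at most $(1+\mu)^k$ times the second. So $T_a(\sigma+1,0)\le\mu T_{a-1}(\sigma,0)$. Since $T_0(\sigma,0)\le\lambda^\sigma W$, induction on $a$ gives the required bound for $h=0$.

If $h\le\sigma$, then $T_a(\sigma,h)\le\mu^{2h}T_a(\sigma-h,0)$. If $h>\sigma$, then $T_a(\sigma,h)\le\mu^{\sigma+h}T_a(0,0)$, because $e-a\ge L_a/2$.
\end{IEEEproof}

For an integer $\Delta\ge1$, call $A\in\cL_a$ \emph{$(a,\Delta)$-regular} if
\[
g_A(L)-\frac{L-2e}{k}<\frac\Delta6-\frac{|L-L_a|}{2k}\qquad\text{for all }0\le L\le n+1.
\]
The following estimate is proved in the appendix.

\begin{lemma}\label{lem:regular}
Let $k\le e+1$. There is $\varepsilon=o(1)$ such that, for all small $a$ and all $\Delta\ge1$, only $O(\varepsilon^\Delta N)$ members of $\cL_a$ are not $(a,\Delta)$-regular.
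\end{lemma}

\begin{lemma}\label{lem:one}
Under $(*)$, there are $a$ and $\mu$ satisfying \eqref{eq:mu} such that $|\F\cap\cM_a|\ge\frac34|\cL_a|>0$.
\end{lemma}
\begin{IEEEproof}
First let $k=e+2$. Apart from $\cL_0$, only $\cL_1$ can occur, and only when $e\ge2$. It lies in a ball of radius $u$. As $e<k=O(\log\frac1\lambda)$, \eqref{eq:T} gives
\[
|\cL_1|\le\frac{(1+\lambda)^{2e}}{1-\lambda}\binom ru\le\Bigl(\frac16+o(1)\Bigr)N.
\]
By Lemma~\ref{lem:cover} and $|\cL_0\setminus\cM_0|=o(N)$, we get $|\F\cap\cM_0|\ge(\frac56-o(1))N$. So we may take $a=0$ and $\mu=2\lambda$.

Now let $k\le e+1$, and choose a small $a$ that maximizes $|\F\cap\cL_a|$. Let $b\ne a$ be small and put $\Delta=|a-b|$. Suppose that $\F$ contains both an $(a,\Delta)$-regular set and a $(b,\Delta)$-regular set. Take $\lfloor k/2\rfloor$ copies of one and $\lceil k/2\rceil$ copies of the other. Both multiplicities are at least $k/3$, so for every $L$
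\[
G(L)<\frac{k\Delta}{6}-\frac k3\cdot\frac{|L-L_a|+|L-L_b|}{2k}\le0 .
\]
This contradicts \eqref{eq:prefix}. Lemma~\ref{lem:regular} and the choice of $a$ now give $|\F\cap\cL_b|=O(\varepsilon^{|a-b|}N)$, and the sum of these bounds over $b\ne a$ is $o(N)$. By Lemmas~\ref{lem:cover} and~\ref{lem:layers}, $|\F\cap\cM_a|\ge(1-o(1))N$ and $|\cL_a|\le(1+o(1))N$.
\end{IEEEproof}

Fix $a$ and $\mu$ as in Lemma~\ref{lem:one}, and put $v=u+a$. Call a $v$-set $P\subseteq(L_a,n+1]$ \emph{$\ell$-sparse} if $n+1\notin P$ and
\[
3k\,P(L_a,L_a+s]\le\max\{s-\ell,0\}\qquad\text{for all }s\ge0.
\]
The next lemma is also proved in the appendix.

\begin{lemma}\label{lem:sparse}
For $0\le\ell\le v+1$, at least a fraction $(1-o(1))2^{-\ell}$ of the $v$-subsets of $(L_a,n+1]$ are $\ell$-sparse.
\end{lemma}

\begin{lemma}\label{lem:stable}
No family satisfies $(*)$.
\end{lemma}
\begin{IEEEproof}
Say that a tail $P$ is \emph{paired} if $\F\cap\cM_a$ contains sets $A,A'$, possibly equal, that both have tail $P$ and satisfy $[L_a]\subseteq A\cup A'$. The heads in $\cM_a$ have size $e-a\ge L_a/2$. Joining two heads when their union is $[L_a]$ gives a regular graph of positive degree, or a single vertex with a loop. So if $P$ is not paired, then $\F$ misses at least half of the members of $\cM_a$ with tail $P$.

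By Lemmas~\ref{lem:one} and~\ref{lem:sparse}, some $0$-sparse tail is paired. Let $\ell\le v+1$ be the largest integer for which some $\ell$-sparse tail $P$ is paired, and let $A,A'$ be the corresponding sets.

Let $B\in\F\setminus\cL_a$, with $\sigma=\sigma(B)$ and $g_B(L_a)=-a-j$, where $j\ge1$. Apply \eqref{eq:prefix} to $B$, $A'$, and $k-2$ copies of $A$. Here $G(L_a)=-j$, and $G$ is non-decreasing up to $L_a$ because $[L_a]$ is covered. Hence $G(L_a+s)\ge0$ for some $s>0$, and so
\[
i:=B(L_a,L_a+s]\ge j+s-\tfrac13\max\{s-\ell,0\}.
\]
Since $i\le s$, this forces $s\ge\ell+3j$. It follows that $i\ge\ell+3j$ and $s\le3i/2$.

The tail of $B$ has size $v-\sigma+j$. If $\ell=v+1$, then no such $B$ exists, and $|\F|\le|\cL_a\cap\Omega'|\le N$. So let $\ell\le v$. For given $\sigma$ and $j$, the number of sets $B$ is at most
\[
\binom{L_a}{e-a-\sigma-j}\sum_{i\ge\ell+3j}2^{3i/2}\binom{r+ka}{v-\sigma+j-i}
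\le T_a(\sigma+j,0)\sum_{i\ge\ell+3j}3^i\mu^{i-2j}
\le2(27\mu)^j(3\mu)^\ell\,T_a(\sigma+j,0).
\]
Summing over $\sigma\ge0$ and $j\ge1$ gives
\[
|\F\setminus\cL_a|=O(\mu)(3\mu)^\ell|\cL_a|.
\]
On the other hand, no $(\ell+1)$-sparse tail is paired, and the members of $\cM_a$ with such tails lie in $\Omega'$. By Lemma~\ref{lem:sparse} and $|\cM_a|\ge\frac34|\cL_a|$,
\[
|(\cL_a\cap\Omega')\setminus\F|\ge\bigl(\tfrac38-o(1)\bigr)2^{-\ell-1}|\cL_a|\ge|\F\setminus\cL_a| .
\]
Again $|\F|\le|\cL_a\cap\Omega'|=N_{k,a}\le N$, contrary to $(*)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:size}]
Since $k^*\ge3$, Lemma~\ref{lem:lower} applies to $k^*-1$ and gives $\kappa\ge k^*$. Suppose that a set of more than $N$ reads has no decisive subset of size at most $k^*$. Its extension lies in $\Omega'$, and it has properties $U_3$ and $U_{k^*}$ by Lemma~\ref{lem:union}. By Lemmas~\ref{lem:shift} and~\ref{lem:prefix}, shifting turns it into a family satisfying $(*)$. This contradicts Lemma~\ref{lem:stable}. Hence $\kappa=k^*$, and Theorem~\ref{thm:size} follows from Lemma~\ref{lem:size}.
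\end{IEEEproof}

\section{An Explicit Selection Algorithm}\label{sec:alg}

The proof above is constructive. The resulting procedure uses $\x$, so it is not a decoder. It is run after decoding, and it reduces the reads to a short certificate for the decoded word.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:exact}, given $\x$ and $Z\subseteq B_t(\x)$ with $|Z|>N$, a decisive subset of size at most $\kappa(n,t,d)$ can be found in time polynomial in $n|Z|$.
\end{theorem}
\begin{IEEEproof}
If some read is at distance less than $d-t$ from $\x$, output it. Otherwise extend the reads and shift the family, recording the $O(n^2|Z|)$ shifts that change it. By Lemma~\ref{lem:stable}, one of the $O((k^*)^2|Z|^3)$ tuples described in $(*)$, taken up to order, violates \eqref{eq:prefix}. Find it by exhaustive search. The moves in the proof of Lemma~\ref{lem:prefix} turn it into a tuple that violates \eqref{eq:union}. The proof of Lemma~\ref{lem:shift} carries this violation back through each recorded shift. The resulting reads of $Z$ are decisive by Lemma~\ref{lem:union}.
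\end{IEEEproof}

\section{Further Discussion: Selecting Reads for a Given Code}\label{sec:code}

The rivals constructed in Lemma~\ref{lem:lower} may be close to each other, so they need not fit into one code. This suggests a second parameter. Let $\kc(n,t,d)$ be the least $k$ with the following property: for every code of minimum distance at least $d$ and every codeword $\x$, every set of more than $N$ reads of $\x$ has a subset of size at most $k$ with no rival in the code. Clearly $\kc\le\kappa$.

Call a family of sets \emph{linear} if any two of its members share at most one point. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:linear}
Fix $e\ge1$ and $\alpha>0$. Every sufficiently large finite set $V$ carries a linear family $\mathcal H$ of $(e+1)$-sets such that, for any $e+1$ subsets of $V$ of size at least $\alpha|V|$, some member of $\mathcal H$ meets all of them.
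\end{lemma}

\begin{theorem}\label{thm:code}
Fix $d\ge1$.
\begin{enumerate}
\item If $t\ge e$ is fixed and $n$ is sufficiently large, then $\kc(n,t,d)=3$.
\item There is $p_0=p_0(d)>0$ such that, for fixed $0<p<p_0$, $t=\lfloor pn\rfloor$, and sufficiently large $n$, we have $\kc(n,t,d)=e+2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bounds.} Let $\mathcal H$ be a linear family of $(e+1)$-subsets of a set $V\subseteq[n]\setminus[e-1]$. The empty set and the sets $[e-1]\cup H$, for $H\in\mathcal H$, form a code of minimum distance at least $2e$. Take all reads $[e-1]\cup P$ with $P\in\binom{V}{u+1}$. Such a read is within distance $t$ of $[e-1]\cup H$ whenever $P$ meets $H$.

For the first statement, let $\mathcal H$ be a Steiner system in which every pair of points lies in exactly one block. By Wilson's theorem~\cite{Wil}, it exists for all large $|V|\equiv1\pmod{e(e+1)}$, so we may take $|V|=n-O(1)$. There are $\Theta(n^{u+1})>N$ reads, and any two of them have a rival in the code.

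For the second statement, choose $p_0$ so that Theorem~\ref{thm:size} applies and $\lambda\le4^{-e}$. Take $V=[n]\setminus[e-1]$ and the family of Lemma~\ref{lem:linear} with $\alpha=p/2$. There are at least $\binom ru/\lambda\ge2W>N$ reads, and any $e+1$ of them have a rival in the code.

\emph{Upper bounds.} Theorem~\ref{thm:size} covers the second statement, and also the first when $e=1$. So let $t\ge e\ge2$ be fixed and let $n\to\infty$. Extend the code and the reads, so that distinct codewords are at distance at least $2e$. Suppose that $\F\subseteq\Omega$, that $|\F|>N$, and that any three members of $\F$ have a rival in the code.

Call $A,A'\in\Omega$ \emph{far} if $D=A\triangle A'$ has more than $2u$ elements. A codeword within distance $t$ of both then differs from $A$ in fewer than $e$ positions outside $D$. It is therefore determined by its restriction to $D$. So there are at most $4^t$ such codewords, and their union $J(A,A')$ has size at most $q=2t4^t$.

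By Kleitman's theorem~\cite{Kle}, a family of subsets of $[n+1]$ of diameter at most $2u<n+1$ has at most $\sum_{i\le u}\binom{n+1}{i}$ members. This is less than $N$, so $\F$ contains a far pair $A,A'$. Put $J=J(A,A')$. Every $B\in\F$ is within distance $t$ of a nonzero codeword contained in $J$, so \eqref{eq:outside} gives $|B\setminus J|\le u-\sigma(B)$. Thus all but $o(n^u)$ members of $\F$ have the form $K\cup P$, where $K\in\binom Je$ and $P$ is a $u$-set outside $J$. We call $P$ a \emph{petal} of $K$.

Put $M=4(q+t)$, and call $K$ \emph{rich} if it has $M$ pairwise disjoint petals. For $u=0$ this is taken to mean that $K\in\F$, with all petals empty. If $u\ge1$ and $K$ is not rich, then all its petals meet some set of fewer than $Mu$ points. Hence the sets that are not rich account for $o(n^u)$ members. Since $|\F|>c_{2e}\binom ru$, there are at least $c_{2e}\ge6$ rich sets.

Take three distinct rich sets $K_1,K_2,K_3$. For each, choose one of its $M$ disjoint petals $P_i$ uniformly and independently, and put $A_i=K_i\cup P_i$. The petals $P_1,P_2$ meet with probability at most $u/M$. If they do not, then $A_1,A_2$ are far, and $P_3$ meets $J(A_1,A_2)$ with probability at most $q/M$. The same holds for the other two pairs, and $3(u+q)/M<1$. So for some choice of petals, a rival codeword $Y$ of $A_1,A_2,A_3$ avoids all three petals. As $|A_i|=t$, we have
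\[
e\ge|Y\cap K_i|=|Y\cap A_i|\ge|Y|/2\ge e .
\]
Thus $|Y|=2e$ and $Y\supseteq K_1\cup K_2\cup K_3$.

Two codewords of size $2e$ share at most $e$ points, while $|K_1\cup K_2|>e$. Hence $Y$ does not depend on $K_3$, and it contains every rich set. By the count above, all $e$-subsets of $Y$ are rich.

Since $|\F|>N$, some $B\in\F$ has $|B\triangle Y|>t$, that is, $|B\setminus Y|>u-\sigma(B)$. Split $Y$ into two $e$-sets and give them petals that are disjoint from each other and from $B$. This is possible since $M>t+u$. Together with $B$, these two reads cover more than $2e+3u-\sigma(B)$ points, which contradicts Lemma~\ref{lem:union}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For $n\ge d+C(t-\lceil d/2\rceil+1)$, we have determined how many out of $N+1$ reads must be kept to exclude every rival. The number never exceeds $\lceil d/2\rceil+2$. The following problems remain open.
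\begin{itemize}
\item Determine $\kappa(n,t,d)$ outside this range, in particular when $t/n$ approaches $1/2$.
\item Decide whether it is enough to test $a=1$ in the definition of $k^*$.
\item Determine $\kc(n,t,d)$ between the two regimes of Theorem~\ref{thm:code}.
\item Study the same question for larger alphabets and for deletions and insertions.
\end{itemize}

\appendices
\section{The Probabilistic Estimates}

We use $\binom{m}{i}\le(3m/i)^i$. We also use the fact that a uniformly random subset of given size and of density at most $\mu$ contains $i$ prescribed points with probability at most $\mu^i$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:regular}]
By Lemma~\ref{lem:layers}, $|\cL_a|=O(N)$, and the layers with $\sigma+h\ge\Delta/12$ contain $O((2\mu)^{\Delta/12}N)$ sets. Fix any other layer and choose $A$ uniformly from it. Its head and its tail are uniformly random sets of given sizes.

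If regularity fails at $L=L_a+s$, then $i=A(L_a,L_a+s]$ satisfies $i\ge\Delta/12+s/(2k)$. So for some $i\ge\Delta/12$, the first $2ki$ positions of the tail contain at least $i$ elements of $A$. This has probability at most
\[
\sum_{i\ge\Delta/12}(6k\mu)^i=O\bigl((6k\mu)^{\Delta/12}\bigr).
\]

If regularity fails at $L=L_a-s$, then $A(L_a-s,L_a]\le3s/(2k)-\Delta/12$. This requires $L_a\ge s\ge k\Delta/18$. The head then has density at least $\frac12-\sigma/L_a\ge\frac12-\frac{3}{2k}$. Hoeffding's inequality for sampling without replacement~\cite{Hoe} states that a sum of $s$ sampled bits falls at least $\delta s$ below its mean with probability at most $\exp(-2\delta^2s)$. With $\delta=\frac12-\frac3k$, the probability of failure at a given $s$ is at most $\exp(-s/4)$. Summing over $s\ge k\Delta/18$ gives $O(\exp(-k\Delta/72))$.

The lemma follows with $\varepsilon=\max\{(6k\mu)^{1/12},\exp(-k/72)\}$.
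\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sparse}]
By \eqref{eq:mu}, a random tail avoids its first $\ell$ positions with probability at least $(1-\mu)^\ell\ge2^{-\ell}$. Given this event, it is a uniformly random subset of the remaining positions, of density at most $\mu$. If it is not $\ell$-sparse, then it contains $n+1$, or for some $i\ge1$ it has at least $i$ elements in the first $3ki$ remaining positions. The conditional probability of this is at most $\mu+\sum_{i\ge1}(9k\mu)^i=o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear}]
Let $w=|V|$, and draw $Qw$ independent uniform $(e+1)$-subsets of $V$, where $Q$ is a constant. Any $e+1$ sets of size at least $\alpha w$ have pairwise disjoint subsets of size $\lfloor\alpha w/(e+1)\rfloor$. So each draw meets all of them with probability at least some $\gamma=\gamma(e,\alpha)>0$. By the Chernoff bound, fewer than $\gamma Qw/2$ draws do so with probability at most $\exp(-\gamma Qw/8)$. There are at most $2^{(e+1)w}$ choices of the $e+1$ sets. For large $Q$, with probability tending to one, every choice is therefore met by at least $\gamma Qw/2$ draws.

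The expected number of pairs of draws that share two points is bounded as $w\to\infty$. With probability tending to one there are at most $\sqrt w$ such pairs. Deleting one draw from each pair leaves the required family.
\end{IEEEproof}

\end{document}
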